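# A Short Proof That Jury Quality Is Hard to Compute

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system that hires a jury for a yes/no task needs to know how often the jury will be right. For independent workers of known quality, Zheng, Cheng, Maniu and Mo showed that Bayesian Voting (BV) maximizes this probability, called the Jury Quality (JQ), and that computing the maximum is NP-hard. We give a simpler proof of the hardness theorem. We evaluate one jury at three priors and take a second difference, which counts the solutions of a Subset Product instance exactly. The proof uses only rational numbers and needs no gap estimate or monotonicity lemma. It gives #P-hardness under polynomial-time Turing reductions, even with the uniform prior and all qualities in $[1/2,1)$. We extend this to every fixed rational prior in $(0,1)$, and we also shorten the proof of the error bound for their approximation algorithm.

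## 1. INTRODUCTION

Suppose that several workers answer a yes/no question independently, and that we know how reliable each one is. How should their votes be combined, and how likely is the result to be correct? Both questions arise in the *Jury Selection Problem* (JSP) of Cao et al. [3], which asks for the best jury within a budget.

Zheng et al. [12] answer them in two theorems. The first says that BV is optimal among all voting strategies. This is the classical Bayes decision rule, and its one-line proof is repeated here with no claim of improvement. The second says that computing JQ under BV is NP-hard. This is the theorem that requires a construction, and it is our main subject.

The proof in [12] encodes a Partition instance in the workers' log-odds. It then tests whether an additional weak worker raises JQ, using the equality case of a monotonicity lemma. Proofs for closely related sums [1, 9] pass through intermediate counting problems (see Section 6).

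Our proof rests on one observation. After normalization, JQ is a piecewise linear function of the prior odds, with a corner wherever some voting leaves the two answers equally likely. If the workers' odds are integers, the corners correspond to products of subsets of those integers. After rescaling they lie at integer points, so a second difference with step 1 isolates any one corner and counts the subsets behind it.

Section 2 fixes the model, and Section 3 recalls the optimal strategy. Section 4.1 contains the whole hardness proof. Sections 4.2, 4.3 and 5 treat approximation, fixed priors and JSP, and the hardness proof does not depend on them. Section 6 discusses related work, and Section 7 concludes.

## 2. DATA MODEL & PROBLEM DEFINITION

### 2.1 Data Model

We use the model of [12]. A task has an unknown answer $\mathbf t\in\{0,1\}$ with *prior* $\alpha=\Pr(\mathbf t=0)$. A *jury* $J$ consists of $n$ workers. Given $\mathbf t$, they vote independently, and worker $j_i$ is correct with probability $q_i$, her *quality*.

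For a *voting* $V=(v_1,\dots,v_n)\in\{0,1\}^n$, let $\overline V$ be the voting with every vote reversed, and put

$$p(V)=\prod_{i:\,v_i=0}q_i\prod_{i:\,v_i=1}(1-q_i).$$

The probabilities of observing $V$ together with $\mathbf t=0$ and with $\mathbf t=1$ are, respectively,

$$P_0(V)=\alpha\,p(V),\qquad P_1(V)=(1-\alpha)\,p(\overline V).$$

### 2.2 Problem Definition

A *voting strategy* $S$, deterministic or randomized, is described by the probability $h(V)\in[0,1]$ that it returns 0 on $V$. Its *Jury Quality* is the probability that it returns $\mathbf t$:

$$JQ(J,S,\alpha)=\sum_V\big[\,h(V)P_0(V)+(1-h(V))P_1(V)\,\big].\tag{1}$$

In JSP, each candidate worker also has a cost. The goal is to return a jury that maximizes $\max_S JQ(J,S,\alpha)$ among those whose total cost is within a given budget.

In the hardness statements, inputs and outputs are fractions of binary integers. Hardness refers to polynomial-time Turing reductions, which are also the kind used in [12].

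## 3. OPTIMAL VOTING STRATEGY

*Bayesian Voting* returns 0 when $P_0(V)\ge P_1(V)$, and 1 otherwise.

**THEOREM 1** (classical; Theorem 1 and Corollary 1 of [12]). *For every $J$ and $\alpha$, BV maximizes JQ over all voting strategies, and*

$$JQ(J,BV,\alpha)=\sum_V\max\{\alpha\,p(V),\ (1-\alpha)\,p(\overline V)\}.\tag{2}$$

**PROOF.** Each summand of (1) is a weighted average of $P_0(V)$ and $P_1(V)$, and BV puts all the weight on the larger one. ∎

## 4. COMPUTING JURY QUALITY FOR OPTIMAL STRATEGY

### 4.1 NP-hardness of Computing $JQ(J,BV,\alpha)$

**THEOREM 2.** *Given rational $\alpha$ and a jury $J$ with rational qualities, computing $JQ(J,BV,\alpha)$ is #P-hard, and hence NP-hard. This remains true when $\alpha=1/2$ and all qualities lie in $[1/2,1)$.*

We reduce from *Subset Product* [4]. The input consists of positive integers $a_1,\dots,a_n$ and an integer $T\ge2$. A solution is a set $I\subseteq\{1,\dots,n\}$ whose product $a_I=\prod_{i\in I}a_i$ equals $T$.

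Deciding whether a solution exists is NP-hard, and counting solutions is #P-hard. For completeness, here is the standard reason. Given a family of subsets of a nonempty $m$-element set, label the elements with the first $m$ primes. Let $a_i$ be the product of the labels in the $i$-th subset, and let $T$ be the product of all labels. By unique factorization, the solutions are precisely the exact covers. Exact Cover is NP-complete [6], and its counting version includes the #P-hard problem of counting perfect matchings in a bipartite graph [11].

**PROOF OF THEOREM 2.** Let $J$ have qualities $q_i=a_i/(1+a_i)$, and put $A=\prod_i a_i$ and $Z=\prod_i(1+a_i)$. If $I$ is the set of workers voting 0 in $V$, then

$$p(V)=\frac{a_I}{Z},\qquad p(\overline V)=\frac{A}{a_IZ}.$$

For a positive integer $z$, take the prior $\alpha_z=A/(A+z)$. Since $(1-\alpha_z)A=\alpha_z z$, Equation (2) gives

$$f(z):=\frac{Z}{\alpha_z}\,JQ(J,BV,\alpha_z)=\sum_I\frac{\max\{a_I^2,\,z\}}{a_I}.$$

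For integers $c$ and $z$, the second difference

$$\max\{c,z+1\}-2\max\{c,z\}+\max\{c,z-1\}$$

is 1 if $c=z$. Otherwise it is 0, because $\max\{c,\cdot\}$ is then linear on $[z-1,z+1]$. Therefore

$$\boxed{\ \#\{I: a_I=T\}=T\cdot\big[\,f(T^2+1)-2f(T^2)+f(T^2-1)\,\big].\ }\tag{3}$$

All the numbers involved have polynomial length, so three evaluations of JQ count the solutions.

To make the prior uniform, we replace it by a worker, as in Theorem 3 of [12]. Obtain $J'$ from $J$ by adding a worker of quality $\max\{\alpha,1-\alpha\}$. Summing (2) over her two possible votes gives

$$JQ(J',BV,\tfrac12)=\tfrac12\sum_V\max\{\alpha p(V),(1-\alpha)p(\overline V)\}+\tfrac12\sum_V\max\{(1-\alpha)p(V),\alpha p(\overline V)\}.$$

The substitution $V\mapsto\overline V$ turns the second sum into the first, so

$$JQ(J',BV,\tfrac12)=JQ(J,BV,\alpha).\tag{4}$$

Thus each of the three evaluations can be made with prior $1/2$ and qualities in $[1/2,1)$. ∎

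**EXAMPLE 1.** Let $(a_1,a_2)=(2,3)$ and $T=3$. The qualities are $2/3$ and $3/4$, with $A=6$ and $Z=12$.

| $z$ | $\alpha_z$ | $JQ(J,BV,\alpha_z)$ | $f(z)$ |
|---|---|---|---|
| 8 | 3/7 | 3/4 | 21 |
| 9 | 2/5 | 3/4 | 45/2 |
| 10 | 3/8 | 73/96 | 73/3 |

Equation (3) returns $3\cdot(73/3-45+21)=1$, which counts the single solution $I=\{2\}$.

### 4.2 Approximation Error Bound

The bucket algorithm of [12] takes $\alpha=1/2$ and rounds the log-odds $\sigma_i=\ln\frac{q_i}{1-q_i}$. For a bucket size $\delta>0$, it chooses integers $b_i$ with $|\sigma_i-\delta b_i|\le\delta/2$. Write

$$R(V)=\sum_i(1-2v_i)\sigma_i,\qquad \widehat R(V)=\delta\sum_i(1-2v_i)b_i.$$

Let $h(V)$ be $1$, $1/2$ or $0$ according as $\widehat R(V)$ is positive, zero or negative. The algorithm computes $\widehat{JQ}=\sum_V h(V)p(V)$ by dynamic programming over the partial sums of $\pm b_i$.

Its error bound follows quickly once we notice that $\widehat{JQ}$ is itself the quality of a voting strategy.

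**THEOREM 3.** *If all qualities lie in $[1/2,1)$, then*

$$0\le JQ(J,BV,\tfrac12)-\widehat{JQ}\le n\delta/4.$$

**PROOF.** Since $1-h(V)=h(\overline V)$, Equation (1) shows that $\widehat{JQ}$ is the JQ of the strategy $h$. Theorem 1 gives the lower bound.

For the upper bound, note that $R=\ln(P_0/P_1)$ and $|R-\widehat R|\le n\delta/2$. On a voting with $|R|>n\delta/2$, the strategy $h$ agrees with BV. On any other voting, it loses at most

$$|P_0-P_1|=(P_0+P_1)\tanh(|R|/2)\le(P_0+P_1)\,n\delta/4.$$

Now sum over $V$, using $\sum_V(P_0+P_1)=1$. ∎

This implies the bound $e^{n\delta/4}-1$ of [12], and with it their 1% guarantee. If all $q_i\le0.99$, then all $\sigma_i<5$, and any $\delta\le 5/(200n)$ gives error at most $0.625\%$. If some $q_i>0.99$, then $q_i$ is itself within 1% of JQ, because following that worker is a voting strategy. Other priors reduce to $1/2$ by (4), whose proof applies to any jury.

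### 4.3 Incorporation of Prior

For $\alpha\in\{0,1\}$, JQ under BV equals 1. Every other rational prior is hard, even when it is fixed in advance.

**THEOREM 4.** *For each fixed rational $\alpha\in(0,1)$, computing $JQ(J,BV,\alpha)$ for rational qualities in $[1/2,1)$ is #P-hard.*

**PROOF.** Theorem 2 covers $\alpha=1/2$, and (2) is unchanged by $\alpha\mapsto1-\alpha$. So we may assume that $\lambda=(1-\alpha)/\alpha>1$.

For the jury $J$ built in Theorem 2, define

$$\varphi(y)=\sum_V\max\{p(V),\,y\,p(\overline V)\}.$$

Then $f(z)=Z\varphi(z/A)$, so it suffices to compute $\varphi(y)$ for rational $y\ge1/A$. Since $p(V)\le A\,p(\overline V)$, we have $\varphi(y)=y$ whenever $y\ge A$.

Put $q=1/(1+\lambda y)$, and obtain $J'$ by adding a worker of quality $\max\{q,1-q\}$. Sum (2) over her two votes, and substitute $V\mapsto\overline V$ in the second sum:

$$\begin{aligned}JQ(J',BV,\alpha)&=\alpha q\sum_V\Big[\max\{p(V),\lambda^2y\,p(\overline V)\}+\max\{\lambda y\,p(V),\lambda\,p(\overline V)\}\Big]\\&=\alpha q\,\big[\varphi(\lambda^2y)+\lambda\varphi(y)\big].\end{aligned}$$

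One evaluation at prior $\alpha$ therefore yields $\varphi(y)$ from $\varphi(\lambda^2y)$. For $k=\lceil\log_\lambda A\rceil$ we have $\lambda^{2k}y\ge A$, so $\varphi(\lambda^{2k}y)$ is known, and $k$ such steps lead down to $\varphi(y)$. As $\lambda$ is fixed, $k$ and the lengths of all the fractions are polynomially bounded. ∎

## 5. JURY SELECTION PROBLEM (JSP)

Hardness passes from JQ to JSP by the bisection argument in Theorem 4 of [12]. We state that argument in exact arithmetic.

**THEOREM 5.** *Solving JSP is #P-hard, even with $\alpha=1/2$, positive integer costs and rational qualities in $[1/2,1)$.*

**PROOF.** Let $J$ have $n\ge1$ workers with such qualities, and let $D$ be twice the product of their denominators. By (2), $JQ(J,BV,\frac12)=k/D$ for an integer $k\in[D/2,D]$.

Given an integer $\ell$ with $D/2\le\ell<D$, assign cost 1 to each member of $J$. Add a rival with cost $n$ and quality $(\ell+\frac12)/D$, and set the budget to $n$. The feasible juries are the subsets of $J$ and the rival alone.

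No subset does better than $J$, by Theorem 1, since a strategy may ignore votes. The rival's JQ is her quality, which differs from $k/D$. Hence JSP returns the rival exactly when $k\le\ell$. Binary search finds $k$ with $O(\log D)$ calls, and Theorem 2 completes the proof. ∎

## 6. RELATED WORKS

**Voting Strategy.** Theorem 1 is the Bayes rule for a binary decision. Its form as a majority vote with log-odds weights is due to Nitzan and Paroush [10] and to Shapley and Grofman [8].

**Hardness of Jury Quality.** The reduction in [12] turns a Partition weight $w_i$ into the quality $e^{w_i}/(1+e^{w_i})$. This number is irrational. Moreover, any fraction whose log-odds is within 1 of $w_i$ needs $\Omega(w_i)$ bits, which is exponential in the length of $w_i$. That reduction therefore needs further work to apply to fractional inputs. Encoding products instead of sums avoids the issue. The identity (4), the bucket algorithm and the reduction in Section 5 are all taken from [12].

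**Total Variation Distance.** At the uniform prior, $2JQ-1$ is the total variation distance between the product distributions $p(V)$ and $p(\overline V)$. Kontorovich and Avital [7] study bounds on aggregation error from this viewpoint.

Bhattacharyya et al. [1] prove that the distance between two general product distributions is #P-complete to compute. The use of Subset Product with the encoding $a_i/(1+a_i)$ comes from their proof. They go through an intermediate counting problem, add a slightly biased coordinate, prove a separation estimate for its bias, and treat two cases. Equation (3) replaces all of these steps. Their hard pairs do not have the form $p(V),p(\overline V)$, so their theorem does not directly give Theorem 2. Conversely, Theorem 2 implies the hardness part of theirs for general product distributions.

**Differential Privacy.** Murtagh and Vadhan [9] express the optimal composition of privacy guarantees through a sum which, in our notation, is $\varphi(y)-y$. They prove that computing the optimal composition is #P-complete, so the intractability of this sum is already present in their work. Their proof is a series of reductions from a product-partition problem, with real quantities computed to a prescribed precision. It also covers arbitrarily small total log-odds, a restriction that we do not address.

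**Second Differences.** Recovering a distribution from second differences of a piecewise linear function is an old device, familiar from option pricing [2]. Gopalan, Nisan and Roughgarden [5] use such a difference to count Partition solutions from values of $\mathbb E|\sum_i\pm w_i|$. We claim neither this device nor the encoding. Our contribution is to apply them together to the prior, which reduces the hardness proof to the exact identity (3).

## 7. CONCLUSIONS

Three values of JQ for one jury determine the number of solutions of a Subset Product instance. This proves the hardness theorem of Zheng et al. in a few lines, for rational inputs and in the stronger form of #P-hardness. The result concerns exact computation with qualities written in binary, and it is compatible with the efficient additive approximation of Section 4.2.
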